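# PARAMETRIZED SADDLE POINTS: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED EXISTENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Duca and Duca for saddle points with respect to a cone depending on two parameters is false as stated, even for a real polynomial and a constant cone. We show that its conclusions hold under three additional assumptions: the function is continuous, it is concave in the second variable, and the cones admit an open majorant depending only on the first variable. None of the three can be omitted. The proof is one application of Brouwer's theorem. We also prove the sufficient conditions of Duca and Duca at full strength, and show that their necessary conditions fail as stated but hold when the interiors of the cones have open graph.

*Mathematics Subject Classification.* Primary 90C29; Secondary 49J35, 49J40.

*Key words and phrases.* Weak saddle point, moving cone, vector variational inequality, counterexample.

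## 1. Introduction

A saddle point of a real function $F$ on $A\times B$ is a pair $(a,b)$ such that $a$ minimizes $F(\cdot,b)$ and $b$ maximizes $F(a,\cdot)$. It is an equilibrium of the zero-sum game with payoff $F$. The classical existence theorems, from von Neumann [9] to Sion [11], impose a convexity condition for each of the two players.

For vector valued functions, the order is defined by a cone. Kazmi and Khan [6] approached this problem through a vector variational inequality, and Kimura and Tanaka [7] allowed the cone to depend on one parameter. D. I. Duca and E. Duca [3] considered a cone $C(x,y)$ depending on both variables. Their final result [3, Theorem 4.6], derived from Fan's KKM theorem [4], asserts existence with no concavity in $y$.

**That theorem is false, so no proof of it at full strength exists.** The familiar game $F(x,y)=(x-y)^2$ on $[0,1]^2$ satisfies all its hypotheses and violates both conclusions (Example 4.5). We know of no earlier record of this error.

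We prove two substitutes. Theorem 4.6 keeps both conclusions and adds three hypotheses: continuity of $F$, concavity in $y$, and a compatibility condition on the cones (Definition 3.2). Its proof needs neither the KKM theorem nor any study of the multifunction of weak maximizers. Theorem 4.8 keeps the first and third of these hypotheses, omits concavity, and has a weaker conclusion.

Of the other results of [3], Theorems 4.2 and 4.4 are correct, and we prove them as stated. Theorems 4.1 and 4.3 of [3] are false, and we correct them with an openness assumption.

The methods have earlier sources. The map in the proof of Theorem 4.6 is adapted from Nash [8]. For compact $A$, that theorem is a close relative of the equilibrium theorems for non-ordered preferences of Gale and Mas-Colell [5] and of Shafer and Sonnenschein [10]. Related existence results concern systems of vector equilibrium problems [1] and saddle points for a fixed cone [2]. None of these results is used below. The difference quotient argument of Lemma 3.4 is standard and appears in [3]. The proof of Theorem 4.8 is a repaired form of the existence argument of [3].

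Section 2 states the problems and the assertion of [3]. Section 3 contains the definitions and two preliminary results. Section 4 treats the optimality conditions and then existence.

## 2. Problem formulation

Throughout, $X$ and $Z\ne\{0\}$ are real normed spaces, $Y$ is a real topological linear space, and $A\subseteq X$, $B\subseteq Y$ are nonempty. We are given $F:A\times B\to Z$ and $C:A\times B\to2^Z$. We write $G(x,y)=\nabla_xF(x,y)$ for the Fréchet derivative in the first variable, and put
$$T(x)=\{y\in B:\ F(x,v)-F(x,y)\notin\operatorname{int}C(x,v)\ \text{ for all }v\in B\}.$$

**Definition 2.1.** Let $(x^0,y^0)\in A\times B$. This point solves the *parameterized vector saddle point problem* (PVSPP) if $y^0\in T(x^0)$ and
$$F(x^0,y^0)-F(x,y^0)\notin\operatorname{int}C(x,y^0)\quad\text{for all }x\in A.\tag{2.1}$$
It solves the *parameterized vector variational inequality problem* (PVVIP) if $y^0\in T(x^0)$ and
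$$G(x^0,y^0)(x^0-x)\notin\operatorname{int}C(x,y^0)\quad\text{for all }x\in A.\tag{2.2}$$

This is the form (2.3)–(2.4) of (PVSPP) in [3], which is the one used in all the proofs there.

Call a cone *proper* if it is closed, convex and pointed and has nonempty interior. With the terminology of Definition 3.1 below, the hypotheses of [3, Theorem 4.6] are:

- **(H1)** $A$ is closed and convex, and $B$ is compact.
- **(H2)** $C$ is closed and its values are proper cones.
- **(H3)** Each $F(\cdot,y)$ is Fréchet differentiable on $A$ and convex with respect to $C(\cdot,y)$.
- **(H4)** $G$ is continuous on $A\times B$.
- **(H5)** There are a compact set $U\subseteq X$ and a point $\hat u\in A\cap U$ such that $G(x,y)(x-\hat u)\in\operatorname{int}C(x,y)$ whenever $x\in A\setminus U$ and $y\in T(x)$.

The conclusions asserted there are:

- **(E1)** There are $x^0\in A$ and $y^0\in T(x^0)$ such that $G(x^0,y^0)(x^0-u)\notin\operatorname{int}C(x^0,y^0)$ for all $u\in A$.
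- **(E2)** If $C$ does not depend on $x$, then (PVSPP) has a solution.

## 3. Definitions and preliminary results

**Definition 3.1.** Let $K:A\to2^Z$, $f:A\to Z$ and $x^0\in A$. For $x\in A$, write $x_t=(1-t)x^0+tx$.

The multifunction $K$ is *closed* if its graph is sequentially closed in $A\times Z$. The set $A$ is *convex at* $x^0$ if $x_t\in A$ for all $x\in A$ and $t\in[0,1]$. The function $f$ is *convex at $x^0$ with respect to $K$* if, in addition,
$$(1-t)f(x^0)+tf(x)-f(x_t)\in K(x_t)$$
for all such $x$ and $t$. It is *convex* if this holds at every $x^0$, and *concave* if $-f$ is convex. The same terms apply on $B$ and, for closedness, on $A\times B$.

**Definition 3.2.** An *open majorant* of $C$ is a multifunction $D:A\to2^Z$ whose graph is open in $A\times Z$ and such that, for every $x\in A$:

i) $D(x)$ is closed under addition and under multiplication by positive scalars;

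ii) $0\notin D(x)$;

iii) $\operatorname{int}C(x,y)\subseteq D(x)$ for all $y\in B$.

Under (H2), an open majorant satisfies
$$D(x)+C(x,y)\subseteq D(x).\tag{3.1}$$
Indeed, let $d\in D(x)$, $c\in C(x,y)$ and $e\in\operatorname{int}C(x,y)$. For small $\varepsilon>0$, both $d-\varepsilon e$ and $c+\varepsilon e$ lie in $D(x)$, and so does their sum.

The next statement gives examples of open majorants. It is not needed in the proofs of Section 4.

**Proposition 3.3.** *Under* (H2), *an open majorant exists in each of the following cases:*

i) *some nonzero continuous linear functional $\varphi$ is nonnegative on all the cones $C(x,y)$, as happens when $C$ is constant;*

ii) *$C=C(x)$ does not depend on $y$, and $\operatorname{int}C$ has open graph;*

iii) *$C=C(x)$ does not depend on $y$, and $\dim Z<\infty$.*

*Proof.* In case i), take $D(x)=\{z:\varphi(z)>0\}$. In case ii), take $D=\operatorname{int}C$.

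In case iii), each proper cone $C(a)$ admits a linear functional $\varphi_a$ that is positive on $C(a)\setminus\{0\}$. This functional is positive on $C(x)\setminus\{0\}$ for all $x$ in a neighborhood $V_a$ of $a$. Otherwise there would be $x_n\to a$ and unit vectors $z_n\in C(x_n)$ with $\varphi_a(z_n)\le0$, and a subsequence would converge to a unit vector $z\in C(a)$ with $\varphi_a(z)\le 0$. Choose a locally finite partition of unity $(\lambda_a)$ on the metric space $A$, subordinate to $(V_a)$, and take
$$D(x)=\Big\{z:\sum_a\lambda_a(x)\varphi_a(z)>0\Big\}.\qquad\square$$

**Lemma 3.4.** *Let $A$ be convex at $x^0$, let $f:A\to Z$ be Fréchet differentiable at $x^0$, and let the values of $K:A\to2^Z$ be cones. Fix $x\in A$ and put $q=f'(x^0)(x^0-x)$.*

i) *If $\operatorname{int}K$ has open graph and $f(x^0)-f(u)\notin\operatorname{int}K(u)$ for all $u\in A$, then $q\notin\operatorname{int}K(x^0)$.*

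ii) *Suppose that $K$ is closed and $f$ is convex at $x^0$ with respect to $K$. If $E\supseteq K(x^0)$ is a convex cone and $q\notin\operatorname{int}E$, then $f(x^0)-f(x)\notin\operatorname{int}E$.*

*Proof.* Put $q_t=(f(x^0)-f(x_t))/t$. Then $(x_t,q_t)\to(x^0,q)$ as $t\downarrow0$.

i) The points $(x_t,q_t)$ lie outside the open graph of $\operatorname{int}K$, hence so does their limit.

ii) Convexity gives $f(x)-f(x^0)+q_t\in K(x_t)$. Since $K$ is closed, $f(x)-f(x^0)+q\in K(x^0)\subseteq E$. If $f(x^0)-f(x)\in\operatorname{int}E$, adding the two relations gives $q\in\operatorname{int}E$. $\square$

We shall use **Brouwer's theorem**: a continuous map of a nonempty compact convex subset of a finite dimensional space into itself has a fixed point.

## 4. Main results

We begin with the optimality conditions. Write $C^0=C(x^0,y^0)$, and consider the relations
$$G(x^0,y^0)(x^0-x)\notin\operatorname{int}C^0\quad\text{for all }x\in A,\tag{4.1}$$
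$$\nabla_yF(x^0,y^0)(y-y^0)\notin\operatorname{int}C^0\quad\text{for all }y\in B.\tag{4.2}$$

Theorems 4.1 and 4.3 of [3] deduce (4.1) and (2.2), respectively, from the saddle point property. Their only continuity assumption on the cones is closedness, and this is not enough.

**Example 4.1.** Let $X=Y=\mathbb R$, $Z=\mathbb R^2$, $A=[0,1]$, $B=\{0\}$ and $F(x,y)=(x^2-x,0)$. Put
$$C(0,0)=C(1,0)=\{z:z_1\ge0,\ z_1+z_2\ge0\},\qquad C(x,0)=\mathbb R^2_+\quad(0<x<1).$$
These cones are proper and are contained in $C(0,0)$, and $C$ is closed. The point $(0,0)$ solves (PVSPP), because $(x-x^2,0)$ lies on the boundary of $C(x,0)$ for every $x\in A$. So the hypotheses of both theorems hold. However,
$$G(0,0)(0-1)=(1,0)\in\operatorname{int}C(0,0)=\operatorname{int}C(1,0),$$
and both (4.1) and (2.2) fail.

**Theorem 4.2.** *Let $(x^0,y^0)$ solve* (PVSPP).

i) *Suppose that $A$ is convex at $x^0$, $F(\cdot,y^0)$ is Fréchet differentiable at $x^0$, the values of $C(\cdot,y^0)$ are cones, and $\operatorname{int}C(\cdot,y^0)$ has open graph. Then* (4.1) *holds. If also $C(x,y^0)\subseteq C^0$ for all $x\in A$, then $(x^0,y^0)$ solves* (PVVIP).

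ii) *Suppose that $Y$ is normed, $B$ is convex at $y^0$, $F(x^0,\cdot)$ is Fréchet differentiable at $y^0$, the values of $C(x^0,\cdot)$ are cones, and $\operatorname{int}C(x^0,\cdot)$ has open graph. Then* (4.2) *holds.*

*Proof.* Apply Lemma 3.4 i) to $F(\cdot,y^0)$ and to $-F(x^0,\cdot)$. Under the stated inclusion, (4.1) implies (2.2). $\square$

The next statement contains Theorems 4.4 and 4.2 of [3], with no added hypothesis. In part i), $Y$ may be any set.

**Theorem 4.3.** *Suppose that $C(\cdot,y^0)$ is closed with proper cone values, and that $F(\cdot,y^0)$ is Fréchet differentiable at $x^0$ and convex at $x^0$ with respect to $C(\cdot,y^0)$.*

i) *If $C^0\subseteq C(x,y^0)$ for all $x\in A$ and $(x^0,y^0)$ solves* (PVVIP), *then it solves* (PVSPP).

ii) *Suppose also that $Y$ is normed, $C(x^0,\cdot)$ is closed with proper cone values, and $F(x^0,\cdot)$ is Fréchet differentiable at $y^0$ and concave at $y^0$ with respect to $C(x^0,\cdot)$. Then* (4.1) *and* (4.2) *imply*
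$$F(x^0,y^0)-F(x,y^0)\notin\operatorname{int}C^0,\qquad F(x^0,y)-F(x^0,y^0)\notin\operatorname{int}C^0$$
*for all $x\in A$, $y\in B$. If, moreover, all the cones $C(x,y^0)$ and $C(x^0,y)$ lie in $C^0$, then $(x^0,y^0)$ solves* (PVSPP).

*Proof.* For i), apply Lemma 3.4 ii) to $F(\cdot,y^0)$ with $E=C(x,y^0)$. For ii), apply it to $F(\cdot,y^0)$ and to $-F(x^0,\cdot)$ with $E=C^0$. The last assertion follows from the inclusions. $\square$

Assumed together, the inclusions of [3, Theorems 4.3 and 4.4] make $C(\cdot,y^0)$ constant, and then $\operatorname{int}C(\cdot,y^0)$ has open graph. Thus Theorems 4.2 i) and 4.3 i) recover the equivalence announced in [3].

**Corollary 4.4.** *Let $C(\cdot,y^0)$ be a constant proper cone. Let $F(\cdot,y^0)$ be Fréchet differentiable at $x^0$ and convex at $x^0$ with respect to this cone. Then $(x^0,y^0)$ solves* (PVSPP) *if and only if it solves* (PVVIP).

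We now turn to existence.

**Example 4.5** (Theorem 4.6 of [3] is false). Take
$$X=Y=Z=\mathbb R,\quad A=B=U=[0,1],\quad \hat u=0,\quad C\equiv[0,\infty),\quad F(x,y)=(x-y)^2.$$
Then (H1)–(H4) hold, and (H5) holds because $A\setminus U$ is empty.

The set $T(x)$ consists of the points of $[0,1]$ farthest from $x$. So $y^0\in T(x^0)$ implies $y^0\neq x^0$. Testing at the point $y^0\in A$ gives
$$G(x^0,y^0)(x^0-y^0)=2(x^0-y^0)^2>0,\qquad F(x^0,y^0)-F(y^0,y^0)=(x^0-y^0)^2>0.$$
Hence (E1) and (E2) both fail.

The decisive error in [3] is an exchange of quantifiers at the end of the proof. The KKM argument yields a point $x^0$ such that for every $u$ some $y\in T(x^0)$ works, whereas (E1) requires one $y$ for all $u$. In the example, $x^0=1/2$ has the first property: take $y=0$ for $u\ge1/2$ and $y=1$ for $u<1/2$.

**Theorem 4.6.** *Assume* (H1)–(H5), *and suppose that:*

a) *$F$ is continuous on $A\times B$;*

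b) *$C$ has an open majorant $D$;*

c) *$B$ is convex, and each $F(x,\cdot)$ is concave with respect to $C(x,\cdot)$.*

*Then* (E1) *and* (E2) *hold. Concavity in* c) *may be replaced by the weaker requirement that all the sets*
$$L(x,y)=\{v\in B:F(x,v)-F(x,y)\in D(x)\}$$
*be convex.*

*Proof.* Concavity does imply that $L(x,y)$ is convex. Indeed, if $w$ is a convex combination of two points of $L(x,y)$, then $F(x,w)-F(x,y)\in D(x)+C(x,w)\subseteq D(x)$ by (3.1).

Let $\delta(x,z)$ be the distance from $(x,z)$ to the complement of the graph of $D$ in $A\times Z$. This function is continuous, and it is positive exactly when $z\in D(x)$. For $u\in A$ and $v\in B$, define continuous nonnegative functions on $A\times B$ by
$$\alpha_u(x,y)=\delta\big(x,\,G(x,y)(x-u)\big),\qquad \beta_v(x,y)=\delta\big(x,\,F(x,v)-F(x,y)\big).\tag{4.3}$$
If all the $\beta_v$ vanish at $(x,y)$, then $y\in T(x)$. If all the $\alpha_u$ vanish there as well, then $(x,y)$ satisfies (E1). Suppose, for a contradiction, that these functions have no common zero.

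Since $(A\cap U)\times B$ is compact, there is a finite set $P\subseteq A$, containing $\hat u$, such that the functions $\alpha_u$ $(u\in P)$ and $\beta_v$ $(v\in B)$ have no common zero in $(A\cap U)\times B$. They have none in $(A\setminus U)\times B$ either: if all the $\beta_v$ vanish at such a point, then $\alpha_{\hat u}>0$ there by (H5). Since $\operatorname{conv}P\times B$ is compact, there is a nonempty finite set $Q\subseteq B$ such that
$$\sum_{u\in P}\alpha_u+\sum_{v\in Q}\beta_v>0\quad\text{on }\operatorname{conv}P\times B.\tag{4.4}$$

Give $\operatorname{conv}P\times\operatorname{conv}Q$ its Euclidean topology, for which the inclusion into $A\times B$ is continuous. By Brouwer's theorem, its continuous self-map
$$(x,y)\longmapsto\left(\frac{x+\sum_{u\in P}\alpha_u(x,y)\,u}{1+\sum_{u\in P}\alpha_u(x,y)},\ \ \frac{y+\sum_{v\in Q}\beta_v(x,y)\,v}{1+\sum_{v\in Q}\beta_v(x,y)}\right)$$
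has a fixed point $(x,y)$. With the coefficients evaluated at this point,
$$\sum_{u\in P}\alpha_u\,(x-u)=0,\qquad\sum_{v\in Q}\beta_v\,(y-v)=0.$$

Apply $G(x,y)$ to the first equation. Each term with $\alpha_u>0$ then lies in $D(x)$, and a nonempty sum of elements of $D(x)$ is never $0$. Hence $\alpha_u=0$ for all $u\in P$.

By (4.4), some $\beta_v$ with $v\in Q$ is positive. The second equation now expresses $y$ as a convex combination of points of $L(x,y)$. Thus $y\in L(x,y)$, that is, $0\in D(x)$. This contradiction proves (E1).

If $C$ does not depend on $x$, a point satisfying (E1) solves (PVVIP). By Theorem 4.3 i), it solves (PVSPP). This proves (E2). $\square$

By Proposition 3.3, condition b) is automatic for a constant cone. It is also automatic when $C$ depends only on $x$ and $Z$ is finite dimensional.

Example 4.5 satisfies a) and b), so c) cannot be omitted. The other two conditions cannot be omitted either.

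**Example 4.7.** Let $X=Y=\mathbb R$ and $A=B=U=[0,1]$. In both cases below, $F$ and $C$ do not depend on $x$, and (H1)–(H5) and c) hold. Yet $T(x)$ is empty for every $x$, so (E1) and (E2) fail.

i) Let $Z=\mathbb R$ and $C\equiv[0,\infty)$. Put $F(x,y)=y$ for $y<1$ and $F(x,1)=0$. Then b) holds, but the concave function $F(x,\cdot)$ has no maximum.

ii) Let $Z=\mathbb R^2$ and $F(x,y)=(y,0)$, so that a) holds. Let $C(x,y)$ consist of $0$ and the vectors making an angle of at most $\pi/4$ with $(-\cos\pi y,\sin\pi y)$. For $y>0$, we have $F(x,0)-F(x,y)=(-y,0)\in\operatorname{int}C(x,0)$, so $y\notin T(x)$. Also $F(x,1)-F(x,0)=(1,0)\in\operatorname{int}C(x,1)$, so $0\notin T(x)$.

Finally, we record what remains true without concavity.

**Theorem 4.8.** *Assume* (H1)–(H5) *and conditions* a), b) *of Theorem 4.6. Then there is $x^0\in A$ such that, for every $u\in A$, some $y\in T(x^0)$ satisfies*
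$$G(x^0,y)(x^0-u)\notin\operatorname{int}C(x^0,y).$$
*In particular, if each $T(x)$ has at most one element, then* (E1) *and* (E2) *hold.*

*Proof.* With the functions (4.3), put
$$M(x)=\{y\in B:\beta_v(x,y)=0\text{ for all }v\in B\}\subseteq T(x).$$
The graph of $M$ is closed in $A\times B$. Each $M(x)$ is nonempty: the Hahn–Banach theorem gives a continuous linear functional $\varphi$ that is positive on the open convex set $D(x)$, and any maximizer of $\varphi\circ F(x,\cdot)$ on $B$ lies in $M(x)$.

For $u\in A$, let
$$S_u=\{x\in A:\alpha_u(x,y)=0\text{ for some }y\in M(x)\}.$$
This set contains $u$. It is closed, being the projection of a closed set along the compact factor $B$. Moreover, $S_{\hat u}\subseteq U$ by (H5), so $S_{\hat u}$ is compact. Any point of $\bigcap_uS_u$ has the required property.

If this intersection were empty, then $\bigcap_{u\in P}S_u=\emptyset$ for some finite $P\subseteq A$. Put $\gamma_u(x)=\operatorname{dist}(x,S_u)$. The map
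$$x\longmapsto\frac{\sum_{u\in P}\gamma_u(x)\,u}{\sum_{u\in P}\gamma_u(x)}$$
has a fixed point $x\in\operatorname{conv}P$. Choose $y\in M(x)$. Whenever $\gamma_u(x)>0$, we have $G(x,y)(x-u)\in D(x)$. Therefore
$$0=\sum_{u\in P}\gamma_u(x)\,G(x,y)(x-u)\in D(x),$$
a contradiction.

If $T(x^0)$ is a singleton, then $y$ does not depend on $u$, which gives (E1). Then (E2) follows from Theorem 4.3 i) as before. $\square$
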